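# A Hybrid Conjugate Gradient Algorithm with Global Accelerated Rates for Convex Functions with Stable Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conjugate gradient methods are optimal for convex quadratics, but for other convex functions the known global bounds of the classical formulas are no better than those of steepest descent. We combine the hybrid denominator of Tian et al. with the Fletcher–Reeves numerator, a modified secant equation and a secant-corrected Wolfe step. The resulting method uses no restarts and no problem constants, and it coincides with the linear conjugate gradient method on strictly convex quadratics. For smooth convex functions with a bounded level set, we prove a dimension-free rate, valid from every starting point, in terms of the variation of the Hessian. The rate has the optimal order $O(1/k^2)$ for quasi-self-concordant functions, such as the logistic loss, and is $O(k^{-4/3})$ when the Hessian is Lipschitz continuous. A variant, which gives up finite termination, needs $O(\sqrt{\kappa}\log(1/\varepsilon))$ iterations, plus a number independent of $\varepsilon$, for every twice continuously differentiable uniformly convex function with condition number $\kappa$.

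**Keywords:** hybrid conjugate gradient method; modified secant equation; acceleration strategy; iteration complexity; quasi-self-concordant function

## 1. Introduction

We study the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. A conjugate gradient (CG) method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k\ge0, \tag{2}$$

with $\alpha_k$ given by a line search. Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The traditional directions are

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{3}$$

The Hestenes–Stiefel [1], Fletcher–Reeves (FR) [2] and Polak–Ribière–Polyak (PRP) [3,4] parameters are

$$\beta^{HS}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta^{FR}_{k+1}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta^{PRP}_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.$$

On convex quadratics with exact line searches, these methods have error $O(1/k^2)$ and need $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. Steepest descent gives only $O(1/k)$ and $O(\kappa\log(1/\varepsilon))$. Nesterov's method [5] keeps the faster orders on all smooth convex functions, whereas the classical CG methods can lose them [6]. For uniformly convex functions and exact line searches, Das Gupta et al. [7] obtained the bound $O(\kappa^2\log(1/\varepsilon))$ for the PRP method, and for the FR method a contraction factor that deteriorates with $k$.

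Faster rates have been obtained in two ways. The first is local and relies on restarts: Cohen [8] proved $n$-step quadratic convergence, and Fox et al. [9] applied the linear CG theory near the solution after a reset. The second changes the kind of iteration. Karimi and Vavasis [10,11] switch to geometric descent or Nesterov steps when a progress test fails. Nemirovski and Yudin [6] and Kuruzov et al. [12] minimize over subspaces that contain accumulated gradients. Kuruzov et al. also show that exact minimization over the plane spanned by $g_{k+1}$ and $s_k$ is not uniformly accelerated. In the nonconvex setting, Hessian regularity has been used to accelerate a restarted heavy-ball method [13].

Another line of work modifies (3) to guarantee descent and convergence. Building on the three-term methods in [14] and a denominator of Zhang [15], Tian et al. [16] proposed

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-ts_k)}{\max\{y_k^Ts_k,\|g_k\|^2\}}\,s_k-\frac{g_{k+1}^Ts_k}{\max\{y_k^Ts_k,\|g_k\|^2\}}\,y_k,\qquad t\ge0. \tag{4}$$

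They combined (4) with the modified secant equation of [17] and with Andrei's acceleration of the step size (see [18]). They proved global convergence without a rate, and they assessed speed by experiments.

We show that suitable forms of these three devices give accelerated rates globally. Call the Hessian **$(M,\lambda)$-stable** on a set if, for all $x,x'$ in that set with $M\|x'-x\|\le1$,

$$\nabla^2f(x')\preceq(1+M\|x'-x\|)\nabla^2f(x)+\lambda I. \tag{5}$$

Let $f$ be convex and twice continuously differentiable, with minimum value $f^*$. Suppose that its initial level set has radius $R$ about a minimizer, that $g$ is $L$-Lipschitz near this set, and that (5) holds on it. Our first algorithm satisfies

$$f_k-f^*\le C\left(\frac{(1+MR)LR^2}{k^2}+\frac{\sqrt{\lambda L}\,R^2}{k}\right),\qquad k\ge1. \tag{6}$$

If $f$ is also uniformly convex with modulus $\mu$ and $\kappa=L/\mu$, our second algorithm reaches an accuracy $\varepsilon<f_0-f^*$ within

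$$C\sqrt\kappa\left(\sqrt{1+\frac\lambda\mu}\;\log\frac{2(f_0-f^*)}{\varepsilon}+\left(\frac{M^2(f_0-f^*)}{\mu}\right)^{1/4}\right) \tag{7}$$

iterations. The constant $C$ depends only on the two Wolfe parameters. Neither algorithm uses $L,\mu,M,\lambda$ or $R$, and every search direction is a combination of the current gradient and the last step.

Quasi-self-concordant functions satisfy (5) with $\lambda=0$, so for them both bounds have the optimal order in $k$ and $\varepsilon$. To our knowledge, global bounds of this kind have not been published for a CG formula without restarts. The methods in [5,10–12] do not need (5), but they are not recurrences of this form.

Section 2 presents the first algorithm and proves (6). Section 3 treats uniformly convex functions. Section 4 applies the results to specific function classes, and Section 5 concludes.

## 2. Motivation and Algorithm

With an exact line search, (4) is (3) with $\beta_{k+1}=\min\{1,\alpha_k\}\beta^{PRP}_{k+1}$. The hybrid denominator therefore damps the old direction exactly when the last step was short. A long run of short steps is the well-known weakness of the FR method [19]. This suggests attaching the denominator to the FR numerator.

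We take $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{D_k}\,s_k-\frac{g_{k+1}^Ts_k}{D_k}\,g_{k+1}. \tag{8}$$

Apart from its denominator, this is the modified FR direction of [20]. Our denominator is built from

$$Q_k=\max\left\{z_k^Ts_k,\ \frac{\|g_k\|^2}{2L_k}\right\},\qquad L_k=\max_{0\le j\le k}\frac{\|y_j\|^2}{y_j^Ts_j}, \tag{9}$$

where

$$z_k=y_k+\frac{|\theta_k|+2|g_{k+1}^Ts_k|}{\|s_k\|^2}\,s_k,\qquad \theta_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k. \tag{10}$$

The factor $1/(2L_k)$ gives both entries in (9) the same units. The quantity $\theta_k$ comes from the secant equation of Wei et al. [21] and vanishes on quadratics.

Fix $0<\sigma_1<1/2$ and $\sigma_1<\sigma_2<1$. The Wolfe conditions on a step $\alpha>0$ are

$$f(x_k+\alpha d_k)\le f_k+\sigma_1\alpha g_k^Td_k,\qquad g(x_k+\alpha d_k)^Td_k\ge\sigma_2g_k^Td_k. \tag{11}$$

### 2.1. Algorithm for Convex Functions

**Algorithm 1: Hybrid CG method.**

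- **Step 0.** Choose $x_0$. Set $d_0=-g_0$ and $k=0$.
- **Step 1.** If $g_k=0$, stop.
- **Step 2.** Find any $\bar\alpha_k$ satisfying (11), and compute
$$\tau_k=\frac{-g_k^Td_k}{(g(x_k+\bar\alpha_kd_k)-g_k)^Td_k}.$$
- **Step 3.** If $\tau_k\ge1/3$ and $\tau_k\bar\alpha_k$ satisfies (11), set $\alpha_k=\tau_k\bar\alpha_k$. Otherwise set $\alpha_k=\bar\alpha_k$. Compute $x_{k+1}$ by (2).
- **Step 4.** Compute $d_{k+1}$ by (8) with $D_k=Q_k$.
- **Step 5.** Increase $k$ by one and return to Step 1.

Step 3 is a safeguarded form of the acceleration in [18]. It costs at most one extra evaluation of $f$ and $g$.

**Remark 1.** Section 3 uses a larger denominator. We therefore prove the results of this section, except Theorem 1(ii), for any choice

$$D_k=\frac{Q_k}{b_k},\qquad \frac1{1+\xi_k/3}\le b_k\le1,\qquad \xi_k=\frac{(g_k^Ts_k)^2}{\|g_{k+1}\|^2\|s_k\|^2}. \tag{12}$$

If $g_{k+1}=0$, we put $b_k=1$ and regard all later iterates as equal to $x_{k+1}$. Statements involving $d_k$ refer to indices with $g_k\ne0$.

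Taking the inner product of (8) with $g_{k+1}$ gives the sufficient descent property

$$g_k^Td_k=-\|g_k\|^2,\qquad k\ge0.$$

By (11), $y_k^Ts_k>0$, so (9) is well defined. We use the notation

$$G_k=\|g_k\|^2,\quad p_k=\frac{d_k}{G_k},\quad v_k=\|p_k\|^2,\quad \delta_k=-g_k^Ts_k,\quad \ell_k=g_{k+1}^Tp_k,$$

$$\omega_k=\delta_k-2(f_k-f_{k+1}),\qquad a_k=\frac{\delta_k}{Q_k},\qquad c_k=\frac{\delta_k}{D_k}=a_kb_k,$$

and $t^+=\max\{t,0\}$. Thus

$$g_k^Tp_k=-1,\quad s_k=\delta_kp_k,\quad y_k^Ts_k=(1+\ell_k)\delta_k,\quad \xi_k=\frac{1}{G_{k+1}v_k}.$$

The Wolfe conditions become

$$f_k-f_{k+1}\ge\sigma_1\delta_k,\qquad \ell_k\ge-\sigma_2, \tag{13}$$

and (8) becomes

$$p_{k+1}=c_kp_k-(1+c_k\ell_k)\frac{g_{k+1}}{G_{k+1}}. \tag{14}$$

**Lemma 1.** *For every $k$,*

$$z_k^Ts_k\ge(1+|\ell_k|)\delta_k+\omega_k^+,\qquad 0<c_k\le a_k\le1,\qquad c_k|\ell_k|\le\tfrac12, \tag{15}$$

*and*

$$a_k^2v_k+\frac1{12G_{k+1}}\le v_{k+1}\le b_k^2v_k+\frac1{G_{k+1}}. \tag{16}$$

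**Proof.** Since $\theta_k=\ell_k\delta_k-\omega_k$, we have

$$z_k^Ts_k=(1+\ell_k+2|\ell_k|)\delta_k+|\omega_k-\ell_k\delta_k|. \tag{17}$$

Bounding the last term below by $0$, and also by $\omega_k-\ell_k\delta_k$, gives the first two claims in (15). If $\ell_k\ge0$, then $c_k\ell_k\le\ell_k/(1+3\ell_k)\le1/3$. If $\ell_k<0$, then $|\ell_k|<1$ and $c_k|\ell_k|\le|\ell_k|/(1+|\ell_k|)\le1/2$.

Squaring (14) gives

$$v_{k+1}=c_k^2v_k+\frac{1-c_k^2\ell_k^2}{G_{k+1}},$$

which proves the upper bound in (16). Since $b_k^2\ge1-2\xi_k/3$, we have $c_k^2v_k\ge a_k^2v_k-2/(3G_{k+1})$. The lower bound follows from $1-c_k^2\ell_k^2\ge3/4$. □

**Assumption 1.** The level set $\mathbb T=\{x:f(x)\le f_0\}$ is bounded.

**Assumption 2.** The gradient is Lipschitz continuous with constant $L$ on an open set containing $\mathbb T$.

Under these assumptions Wolfe steps exist, and $1-\sigma_2\le y_k^Tp_k\le L\delta_kv_k$. Hence

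$$f_k-f_{k+1}\ge\frac{\sigma_1(1-\sigma_2)}{Lv_k}. \tag{18}$$

**Theorem 1.** *(i) Under Assumptions 1 and 2, without convexity, $\liminf_{k\to\infty}\|g_k\|=0$.*

*(ii) If $f$ is a strictly convex quadratic, Algorithm 1 generates the linear CG iterates and stops after at most $n$ steps.*

**Proof.** (i) This is the classical argument for the FR method [22]. If $\|g_k\|\ge\eta>0$ for all $k$, then (16) gives $v_k\le(k+1)/\eta^2$. By (18), $f_k\to-\infty$, contradicting Assumption 1.

(ii) The step $\tau_k\bar\alpha_k$ is the exact minimizer along $d_k$. It satisfies (11), and $\tau_k>1/2$ because $\bar\alpha_k$ decreases $f$. It is therefore accepted, and $z_k=y_k$.

Suppose that $d_0,\dots,d_k$ are the linear CG directions. Then $g_{k+1}^Tg_k=0$, so $L_k\ge\|y_k\|^2/\delta_k\ge G_k/\delta_k$. Thus $Q_k=\delta_k$, and (8) is the next linear CG direction. □

### 2.2. Convergence Rate for Convex Functions

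**Assumption 3.** The function $f$ is convex and twice continuously differentiable, and (5) holds on $\mathbb T$ for some $M,\lambda\ge0$.

This is a version, with an additive tolerance, of the Hessian stability used for Newton's method [23–25]. The pair $(M,\lambda)$ is not unique, and our results hold for every admissible pair.

Assumptions 1–3 are in force from now on. Fix a minimizer $x^*$ and put

$$\Delta_k=f_k-f^*,\qquad R=\max_{x\in\mathbb T}\|x-x^*\|,\qquad B_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt.$$

Since $y_k=B_ks_k$ and $0\preceq B_k\preceq LI$, we have $L_k\le L$. The letter $C$ denotes constants that depend only on $\sigma_1$ and $\sigma_2$.

The proof has two parts. Lemma 2 shows that the modified secant equation keeps $v_k$ bounded in terms of the remaining error. Lemmas 3 and 4 show that the total damping is controlled by the variation of the Hessian. By (16), these facts limit how often the gradient can be small.

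For the first part we follow the auxiliary point

$$q_k=x_k+2\Delta_kp_k,\qquad \rho_k=\|q_k-x^*\|,$$

which is never computed. Related auxiliary points appear in [10], and a link between CG and Polyak steps on quadratics is developed in [26].

**Lemma 2.** *Let $\{R_k\}$ be nonincreasing with $\|x_k-x^*\|\le R_k$. Then $\rho_0\le R_0$ and*

$$\rho_{k+1}\le b_k\max\{\rho_k,3R_k\}+3(1-b_k)R_k. \tag{19}$$

*In particular,*

$$v_k\le\frac{4R^2}{\Delta_k^2}. \tag{20}$$

**Proof.** Convexity gives $g_k^T(x_k-x^*)\ge\Delta_k$. Expanding $\|x_0-x^*-2\Delta_0g_0/G_0\|^2$ then gives $\rho_0\le R_0$.

Put $\bar\rho=\max\{\rho_k,3R_k\}$ and write $c_k=c'c''$, where

$$c'=\frac{\delta_k}{\delta_k+\omega_k^+},\qquad c''=\frac{\delta_k+\omega_k^+}{D_k}.$$

By (15), $c''\le b_k$ and $c_k|\ell_k|\le1-c''$. Consider

$$q'=x_{k+1}+2c'\Delta_{k+1}p_k=x_k+(\delta_k+2c'\Delta_{k+1})p_k.$$

We claim that $\|q'-x^*\|\le\bar\rho$.

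*Case (i): $2c'\Delta_{k+1}<\delta_k$.* Then $q'$ lies between $x_{k+1}$ and $2x_{k+1}-x_k$. Both points are within $3R_k$ of $x^*$.

*Case (ii): $2c'\Delta_{k+1}\ge\delta_k$.* Since $1-c'=c'\omega_k^+/\delta_k$, we have $2(1-c')\Delta_{k+1}\ge\omega_k$. Therefore

$$\delta_k+2c'\Delta_{k+1}\le\delta_k-\omega_k+2\Delta_{k+1}=2\Delta_k,$$

so $q'$ lies between $x_k$ and $q_k$. This proves the claim.

Next let

$$q''=x_{k+1}+2c_k\Delta_{k+1}p_k=c''q'+(1-c'')x_{k+1}.$$

Then $\|q''-x^*\|\le c''\bar\rho+(1-c'')R_k$. By (14) and convexity,

$$q_{k+1}=q''-2\Delta_{k+1}(1+c_k\ell_k)\frac{g_{k+1}}{G_{k+1}},\qquad g_{k+1}^T(q''-x^*)\ge(1+2c_k\ell_k)\Delta_{k+1}.$$

Expanding the square and using $\Delta_{k+1}^2\le G_{k+1}R_k^2$, we obtain

$$\begin{aligned}
\rho_{k+1}^2&\le\|q''-x^*\|^2-4c_k\ell_k(1+c_k\ell_k)\frac{\Delta_{k+1}^2}{G_{k+1}}\\
&\le\big(c''\bar\rho+(1-c'')R_k\big)^2+4(1-c'')R_k^2\\
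&\le\big(c''\bar\rho+3(1-c'')R_k\big)^2.
\end{aligned}$$

The last inequality uses $\bar\rho\ge3R_k$. Since $c''\le b_k$, (19) follows.

Taking $R_k=R$ gives $\rho_k\le3R$ by induction. Hence $2\Delta_k\|p_k\|=\|q_k-x_k\|\le4R$, which is (20). □

We measure the departure from a quadratic on step $k$ by

$$m_k=M\|s_k\|+\frac{\lambda\|s_k\|^2}{\delta_k}=(M\sqrt{v_k}+\lambda v_k)\delta_k. \tag{21}$$

Set $C_0=3/(1-\sigma_2)$ and $e_0=\min\{1/8,\ \sigma_2,\ 1-2\sigma_1\}$.

**Lemma 3.** *If $C_0m_k\le e_0$, then*

$$|\ell_k|\le C_0m_k,\qquad z_k^Ts_k\le(1+5C_0m_k)\delta_k. \tag{22}$$

*If $k\ge1$ and $C_0(m_{k-1}+m_k)\le e_0$, then $A_k=y_k^Ts_{k-1}-y_{k-1}^Ts_k$ satisfies*

$$|A_k|\le4(m_{k-1}+m_k)\sqrt{\delta_{k-1}\delta_k}. \tag{23}$$

**Proof.** Let $\varphi(t)=f(x_k+tp_k)$, so that $\varphi'(0)=-1$, and put $e=C_0m_k$. The two candidate steps correspond to

$$\bar t=\bar\alpha_kG_k,\qquad \hat t=\tau_k\bar t=\frac1K,\qquad\text{where } K=\frac{1+\varphi'(\bar t)}{\bar t}.$$

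Whichever is chosen, $\bar t\le3\delta_k$. Also $\hat t\le\bar t/(1-\sigma_2)$ by (11). Thus both are at most $C_0\delta_k$.

By the mean value theorem, $K$ is a value of $\varphi''$ on $[0,\bar t]$. Apply (5) in both orders. For $0\le t\le\max\{\bar t,\hat t\}$ with $x_k+tp_k\in\mathbb T$, this gives

$$|\varphi''(t)-K|\le C_0M\|s_k\|K+\lambda v_k=K\big(C_0M\|s_k\|+\lambda v_k\hat t\big)\le eK. \tag{24}$$

As long as the ray stays in $\mathbb T$ and $0<t\le\hat t$, (24) implies $\varphi(t)<\varphi(0)$. The ray therefore cannot leave $\mathbb T$ before $\hat t$, and (24) holds on the whole interval. Integrating it gives

$$|\varphi'(\hat t)|\le e,\qquad \big|2(\varphi(0)-\varphi(\hat t))-\hat t\big|\le e\hat t.$$

Since $e\le e_0$, the step corresponding to $\hat t$ satisfies (11). Moreover,

$$0>\varphi(\bar t)-\varphi(0)\ge-\bar t+\tfrac12(1-e)K\bar t^{\,2},$$

so $\tau_k>(1-e)/2\ge1/3$. Thus Step 3 accepts it. Consequently $|\ell_k|\le e$ and $|\omega_k|\le e\delta_k$, and (17) yields (22).

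For (23), put $r=M(\|s_{k-1}\|+\|s_k\|)\le1$. Integrating (5) gives $B_k\preceq(1+r)B_{k-1}+\lambda I$, and the same with the indices exchanged. Hence

$$-S\preceq B_k-B_{k-1}\preceq S,\qquad S=r(B_{k-1}+B_k)+\lambda I.$$

By polarization,

$$A_k^2=\big(s_{k-1}^T(B_k-B_{k-1})s_k\big)^2\le(s_{k-1}^TSs_{k-1})(s_k^TSs_k).$$

For $j\in\{k-1,k\}$, we have $\ell_j\le1/8$ by (22), so

$$s_j^TSs_j\le3r(1+\ell_j)\delta_j+2\lambda\|s_j\|^2\le4(m_{k-1}+m_k)\delta_j.$$

This proves (23). □

The next lemma explains the role of the hybrid denominator. When the step is nearly exact, the second entry in (9) becomes active only after successive gradients have built up a substantial positive correlation. The resulting damping removes part of that correlation. The propagation formula in the proof is a nonlinear analogue of the rounding error formulas in [1].

**Lemma 4.** *Let $u_k=(g_{k+1}^Tg_k)^+/(L_kD_k)$. Then $0\le u_k\le4$, and for $k\ge1$,*

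$$1-a_k\le2(u_{k-1}-u_k)+C(m_{k-1}+m_k). \tag{25}$$

**Proof.** By (9) and (10), $G_k\le2L_kD_k$ and $\|y_k\|^2\le L_ky_k^Ts_k\le L_kD_k$. Since $g_{k+1}=g_k+y_k$, it follows that

$$u_k\le2+\sqrt2<4,\qquad G_{k+1}\le6L_kD_k. \tag{26}$$

Put $m=m_{k-1}+m_k$ and $C_1=10+2C_0$. We always have $1-a_k+2u_k\le9$. By enlarging $C$, we may therefore assume that $C_0m\le e_0$ and $C_1m\le1/12$.

Write $w=1+c_{k-1}\ell_{k-1}\ge1/2$. Take inner products of $p_k=s_{k-1}/D_{k-1}-wg_k/G_k$ with $y_k$ and with $y_{k-1}$. This gives

$$w\frac{g_{k+1}^Tg_k}{G_k}=\frac{y_k^Ts_{k-1}}{D_{k-1}}+c_{k-1}\ell_{k-1}-\ell_k,$$

$$y_{k-1}^Tp_k=c_{k-1}-1+w\frac{g_k^Tg_{k-1}}{G_k}\le w\frac{g_k^Tg_{k-1}}{G_k}.$$

Define

$$r_k=\frac{G_k}{L_k\delta_k},\qquad \gamma_k=\frac{g_{k+1}^Tg_k}{L_k\delta_k}.$$

Substitute $y_k^Ts_{k-1}=A_k+\delta_ky_{k-1}^Tp_k$ in the first identity and multiply by $r_k/w$. Since $L_k\ge L_{k-1}$, we obtain

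$$\gamma_k\le u_{k-1}+2r_k\left(\frac{|A_k|}{D_{k-1}}+|\ell_{k-1}|+|\ell_k|\right).$$

By (23), (26) and $\delta_{k-1}\le D_{k-1}$,

$$\frac{r_k|A_k|}{D_{k-1}}\le4m\sqrt{\frac{r_kG_k}{L_kD_{k-1}}}\le4m\sqrt{6r_k}\le5m(1+r_k).$$

Together with (22), this yields

$$\gamma_k\le u_{k-1}+C_1m(1+r_k). \tag{27}$$

Suppose that $r_k>2$. From $g_{k+1}^Tg_k\ge G_k-\|g_k\|\|y_k\|$ and $\ell_k\le1/8$, we get

$$\gamma_k\ge r_k-\sqrt{(1+\ell_k)r_k}\ge r_k/4>1/2. \tag{28}$$

Then (27) gives $r_k/4\le4+r_k/8$. Hence $r_k\le32$ in all cases, and

$$\gamma_k^+\le u_{k-1}+33C_1m.$$

Let $\hat a=\min\{1,2/r_k\}$. We have $u_k=c_k\gamma_k^+\le\hat a\gamma_k^+$, and (28) applies whenever $\hat a<1$. Therefore

$$\tfrac12(1-\hat a)\le(1-\hat a)\gamma_k^+\le u_{k-1}-u_k+33C_1m.$$

Finally, $a_k=\min\{\hat a,\delta_k/(z_k^Ts_k)\}$, so (22) gives $1-a_k\le1-\hat a+5C_0m$. This proves (25). □

**Lemma 5.** *Let $I=\{i,\dots,j\}$ consist of $N$ consecutive iterations. Suppose that $v_k\le V$ on $I$ and that $f_i-f_{j+1}\le F$. Then*

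$$N^2\le C\,LVF\big(1+(M\sqrt V+\lambda V)F\big). \tag{29}$$

**Proof.** Put $X=\sum_{k\in I}(1-a_k)$. By (13), $\sum_{k\in I}\delta_k\le F/\sigma_1$. Bound the first term of $X$ by one, and sum (25) over the remaining indices. Using (21), we obtain

$$X\le9+C\sum_{k\in I}m_k\le9+C(M\sqrt V+\lambda V)F. \tag{30}$$

Since $g_i^Tp_i=-1$, we have $1/G_i\le v_i\le V$. By (16),

$$\sum_{k\in I}\frac1{G_k}\le V+12\sum_{k=i}^{j-1}(v_{k+1}-a_k^2v_k)\le V+12V(1+2X)\le24V(1+X).$$

The hybrid denominator gives $a_k\le2L\delta_k/G_k$. The Cauchy–Schwarz inequality now yields

$$N-X=\sum_{k\in I}a_k\le\sum_{k\in I}\sqrt{a_k}\le\sqrt{\frac{48LVF(1+X)}{\sigma_1}}.$$

Also $X\le N\le CLVF$ by (18), so $X\le\sqrt{CLVFX}$. Thus $N^2\le CLVF(1+X)$, and (30) gives (29). □

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Then Algorithm 1 satisfies*

$$f_k-f^*\le C\left(\frac{(1+MR)LR^2}{k^2}+\frac{\sqrt{\lambda L}\,R^2}{k}\right),\qquad k\ge1,$$

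*where $C$ depends only on $\sigma_1$ and $\sigma_2$.*

**Proof.** Fix $\varepsilon>0$. For $j\ge0$, put

$$\varepsilon_j=2^j\varepsilon,\qquad I_j=\{k:\varepsilon_j<\Delta_k\le2\varepsilon_j\}.$$

Each $I_j$ consists of consecutive indices because $\Delta_k$ is nonincreasing. By (20), Lemma 5 applies to every finite block in $I_j$ with $V=4R^2/\varepsilon_j^2$ and $F=2\varepsilon_j$. Hence

$$|I_j|^2\le C\frac{LR^2}{\varepsilon_j}\left(1+MR+\frac{\lambda R^2}{\varepsilon_j}\right).$$

Take square roots and sum the geometric series. The number of indices with $\Delta_k>\varepsilon$ is at most

$$C\left(\sqrt{\frac{(1+MR)LR^2}{\varepsilon}}+\frac{\sqrt{\lambda L}\,R^2}{\varepsilon}\right).$$

If $\Delta_k>0$ and $\varepsilon=\Delta_k/2$, this number is at least $k$. One of the two terms in parentheses is then at least $k/(2C)$, which proves the theorem. □

## 3. Convergence Rate for Uniformly Convex Functions

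Suppose in addition that $f$ is uniformly convex on $\mathbb T$, that is, $\nabla^2f(x)\succeq\mu I$ there for some $\mu>0$. Then

$$\|x_k-x^*\|^2\le\frac{2\Delta_k}{\mu},\qquad G_k\ge2\mu\Delta_k. \tag{31}$$

To obtain a linear rate, we want to replace $R$ in (20) by a multiple of the shrinking radius $\sqrt{2\Delta_k/\mu}$. The direction must then forget old information at a suitable speed. The smallest $b_k$ allowed in (12) does this without knowledge of $\mu$.

**Algorithm 2: Hybrid CG method with fading memory.** Follow Algorithm 1, but in Step 4 use

$$D_k=\left(1+\frac{(g_k^Ts_k)^2}{3\|g_{k+1}\|^2\|s_k\|^2}\right)Q_k.$$

By Remark 1, Theorems 1(i) and 2 also hold for Algorithm 2. It no longer coincides with linear CG on quadratics.

**Lemma 6.** *For uniformly convex $f$, Algorithm 2 satisfies*

$$v_k\le\frac{578}{\mu\Delta_k}. \tag{32}$$

**Proof.** Use Lemma 2 with $R_k=\sqrt{2\Delta_k/\mu}$, and define

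$$Y_k=\mu R_k\sqrt{v_k}=\sqrt{2\mu\Delta_kv_k},\qquad Z_k=\mu\rho_k\sqrt{v_k}.$$

The triangle inequality gives $|2\Delta_k\sqrt{v_k}-\rho_k|\le R_k$, that is,

$$|Y_k^2-Z_k|\le Y_k. \tag{33}$$

We prove by induction that $Z_k\le33^2$. By (33), this implies $Y_k\le34$, which is (32). At $k=0$, (31) gives $Y_0\le1$, so $Z_0\le2$. For the induction step there are two cases.

*Case (i): $\xi_k\ge1$.* Here $v_k\le1/G_{k+1}$, so (16) gives $v_{k+1}\le2/G_{k+1}$. By (31), $Y_{k+1}^2\le2$, and (33) gives $Z_{k+1}\le4$.

*Case (ii): $\xi_k<1$.* Put $h=1-b_k$ and $\psi=\sqrt{b_k^2+\xi_k}$. Then $0<h<1/4$ and $\xi_k=3h/b_k$. By (16), $v_{k+1}\le\psi^2v_k$. Furthermore,

$$b_k^2\psi^2=(1-h)^4+3h(1-h)=1-h+3h^2-4h^3+h^4\le1-\frac h4.$$

Thus $b_k\psi\le1-h/8$ and $\psi\le4/3$. Multiplying (19) by $\mu\sqrt{v_{k+1}}$, we obtain

$$Z_{k+1}\le b_k\psi\max\{Z_k,3Y_k\}+3h\psi Y_k\le\left(1-\frac h8\right)1089+136h\le1089.$$

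This completes the induction. □

**Theorem 3.** *Suppose that Assumptions 1–3 hold and that $f$ is uniformly convex on $\mathbb T$ with modulus $\mu$. Let $\kappa=L/\mu$ and $0<\varepsilon<\Delta_0$. Then Algorithm 2 reaches $f_k-f^*\le\varepsilon$ within*

$$C\sqrt\kappa\left(\sqrt{1+\frac\lambda\mu}\;\log\frac{2\Delta_0}{\varepsilon}+\left(\frac{M^2\Delta_0}{\mu}\right)^{1/4}\right)$$

*iterations, where $C$ depends only on $\sigma_1$ and $\sigma_2$.*

**Proof.** Use the sets $I_j$ from the proof of Theorem 2. By (32), Lemma 5 applies with $V=578/(\mu\varepsilon_j)$ and $F=2\varepsilon_j$. It gives

$$|I_j|^2\le C\kappa\left(1+\frac\lambda\mu+M\sqrt{\frac{\varepsilon_j}{\mu}}\right). \tag{34}$$

Only indices with $\varepsilon_j<\Delta_0$ contribute, and there are at most $\log_2(2\Delta_0/\varepsilon)$ of them. Over these indices, $\sum_j\varepsilon_j^{1/4}\le7\Delta_0^{1/4}$. Taking square roots in (34) and summing proves the theorem. □

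**Remark 2.** A continuous Hessian is uniformly continuous on the compact set $\mathbb T$, so (5) holds with $\lambda=\mu$ and some finite $M$. For every twice continuously differentiable uniformly convex function and every starting point, Algorithm 2 therefore needs at most $C\sqrt\kappa\log(2\Delta_0/\varepsilon)$ iterations, plus a number independent of $\varepsilon$.

## 4. Applications and Comparison

Throughout this section, $f$ is convex and twice continuously differentiable, and Assumptions 1 and 2 hold.

### 4.1. Rates for Specific Function Classes

A quasi-self-concordant function with constant $M_0$ satisfies

$$\nabla^2f(x')\preceq e^{M_0\|x'-x\|}\nabla^2f(x). \tag{35}$$

Examples include the logistic, exponential and log-sum-exp losses, with or without quadratic regularization [23,25].

**Corollary 1.** *If (35) holds on $\mathbb T$, both algorithms satisfy*

$$f_k-f^*\le\frac{C(1+M_0R)LR^2}{k^2}.$$

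*If $f$ is also uniformly convex, Algorithm 2 reaches an accuracy $\varepsilon<\Delta_0$ within*

$$C\sqrt\kappa\left(\log\frac{2\Delta_0}{\varepsilon}+\left(\frac{M_0^2\Delta_0}{\mu}\right)^{1/4}\right)$$

*iterations.*

**Proof.** Since $e^t\le1+2t$ for $0\le t\le1/2$, (5) holds with $M=2M_0$ and $\lambda=0$. Apply Theorems 2 and 3. □

Consider, for example, the average logistic loss with data vectors of norm at most one, regularizer $\mu\|x\|^2/2$ with $0<\mu\le1$, and $x_0=0$. Here we can take $M_0=1$ and $L=5/4$, and $\Delta_0\le\log2$. Algorithm 2 needs $O(\mu^{-3/4}+\mu^{-1/2}\log(1/\varepsilon))$ iterations, whatever the dimension and the number of samples.

**Corollary 2.** *If $\nabla^2f$ is Lipschitz continuous on $\mathbb T$ with constant $H>0$, both algorithms satisfy*

$$f_k-f^*\le C\left(\frac{LR^2}{k^2}+\frac{(L^2HR^7)^{1/3}}{k^{4/3}}\right).$$

*If $f$ is also uniformly convex, Algorithm 2 reaches an accuracy $\varepsilon<\Delta_0$ within*

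$$C\sqrt\kappa\left(\log\frac{2\Delta_0}{\varepsilon}+\left(\frac{H^2\Delta_0}{\mu^3}\right)^{1/8}\right)$$

*iterations.*

**Proof.** For every $h>0$, (5) holds with $(M,\lambda)=(1/h,Hh)$. For the first claim, take $h=(LR^2/(Hk^2))^{1/3}$ in Theorem 2.

For the second, the iterates do not depend on $(M,\lambda)$, so we may choose a different pair on each $I_j$. Taking $h=(\mu\varepsilon_j/H^2)^{1/4}$ in (34) gives

$$|I_j|\le C\sqrt\kappa\left(1+\left(\frac{H^2\varepsilon_j}{\mu^3}\right)^{1/8}\right).$$

Summing over $j$ with $\varepsilon_j<\Delta_0$ proves the claim. □

A third class consists of sums of a convex quadratic and a function $\phi$ with $0\preceq\nabla^2\phi\preceq\lambda I$, as in image restoration with a smooth edge-preserving penalty. Here $M=0$. If the sum is uniformly convex and $\lambda\ge\mu$, Theorem 3 gives $O\big((\sqrt{L\lambda}/\mu)\log(2\Delta_0/\varepsilon)\big)$ iterations.

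### 4.2. Comparison with Lower Bounds

For every $k$ and $\kappa>1$, the Chebyshev estimate for linear CG is attained by a quadratic with spectrum in $[\mu,L]$ in dimension $k+1$ [27]. On this quadratic, every method with $x_j\in x_0+\operatorname{span}\{g_0,\dots,g_{j-1}\}$ for all $j$ satisfies

$$\Delta_k\ge\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2k}\Delta_0.$$

Since $R^2\le2\Delta_0/\mu$, the choice $\kappa=(k+1)^2$ gives

$$\Delta_k\ge\frac{e^{-4}LR^2}{2(k+1)^2}.$$

Quadratics have $M=\lambda=0$. Hence no such method can improve the dimension-free orders $1/k^2$ and $\sqrt\kappa\log(1/\varepsilon)$ in Corollary 1.

For steepest descent with exact line search, the classical two-dimensional zigzag has $\Delta_k=((\kappa-1)/(\kappa+1))^{2k}\Delta_0$. With $\kappa=k+1$, this gives $\Delta_k\ge e^{-4}LR^2/(2(k+1))$. Both corollaries therefore improve on the worst case of steepest descent by a power of $k$.

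## 5. Conclusions

A hybrid denominator, a modified secant equation and a secant correction of the Wolfe step give a CG method global accelerated rates on convex functions with stable Hessians. The modified secant equation bounds the length of the direction. The hybrid denominator handles short steps, and the total damping it applies is controlled by the variation of the Hessian. The rates have optimal order for quasi-self-concordant functions, and no restarts or problem constants are used.

The bounds count iterations rather than evaluations inside the Wolfe search. The constants have not been optimized, and we report no numerical experiments. The theorems concern the direction (8) and make no claim about (4). With $M=0$ and $\lambda=L$ they give only the orders of steepest descent, and we do not know whether their dependence on $M$ and $\lambda$ is sharp.
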